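\documentclass[a4paper, 12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fx}{\mathfrak{x}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
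\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\state}{\varphi}

\title[Characterizing free L\'evy limits by thinning]{Characterizing free Poisson and free L\'evy limits by thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random count must be Poisson if a Bernoulli thinning splits it into independent parts. We prove a free analogue in which no relation between the summands is assumed. Take a triangular array of self-adjoint variables with finite moments in tracial $W^*$-probability spaces, give each entry one of $k$ colours in an i.i.d.\ manner, and suppose that the $k$ colour sums converge in moments to free variables. Let $k \ge 2$ if the entries are projections, $k \ge 3$ if they are positive, and $k \ge 5$ in general. We show that the array then behaves like the increments of a free L\'evy process: every other thinning is asymptotically free, and the sum of the $r$-th moments of the entries converges to the $r$-th free cumulant of the limit. For projections the limit is free Poisson. For positive entries, three colours cannot be reduced to two. One consequence is a converse to the asymptotic version of Cochran's theorem. For a data matrix with rows of a fixed length and an otherwise arbitrary law, asymptotic freeness of the two parts of a random sample split forces the Mar\v{c}enko--Pastur law.
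\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Suppose that a coin is tossed once for each of $N$ objects, where $N$ is random. The number of heads is independent of the number of tails when $N$ is Poisson, and only then. This characterization goes back to Moran \cite{moran}. Fichtner \cite{fichtner} extended it to point processes: if one thinning splits a point process into independent parts, then the process is Poisson (see \cite{assuncao, nehring} for short proofs). These theorems assume nothing about the dependence between the objects. The independence of one split produces the independence of all others.

Mukherjee \cite{mukherjee} asked for free versions of such results, and proved them for two procedures. In the first, a variable $\fp$ is split into $\fp\fb$ and $\fp(1 - \fb)$, where $\fb$ is a Bernoulli variable \emph{assumed to be free from} $\fp$. If $\fp$ has positive mean, freeness of the two parts forces it to be free Poisson with rate $1$ \cite[Theorem~4.4]{mukherjee}. This procedure is the high-dimensional limit of Cochran's theorem on the quadratic forms $\bX^\top \bB \bX$ and $\bX^\top (\mathbf{I} - \bB) \bX$ of a Gaussian matrix. In the second, the terms of a sum $\sum_i \fa_i$ are thinned one at a time. Any rate is now possible, but the $\fa_i$ are \emph{assumed to be free} Bernoulli variables, so the limit is free Poisson from the outset \cite[Theorem~6.3]{mukherjee}. This leaves open the free counterpart of the question that Moran and Fichtner answered. If the summands are arbitrary and the thinned parts turn out to be free, what can the sum be?

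We address this question for convergence in moments under a tracial state. Colour the entries of a triangular array $(\fa_i)$ in an i.i.d.\ manner with $k$ colours, and suppose that the $k$ colour sums are asymptotically free. Theorem~\ref{thm:main} says that the partial sums of the array, taken in random order, converge to a free L\'evy process whose $r$-th free cumulant at time $1$ is
\[
    \lambda_r = \lim_{n \to \infty} \sum_i \state(\fa_i^r),
\]
provided that (a) the $\fa_i$ are projections and $k \ge 2$, or (b) they are positive and $k \ge 3$, or (c) they are self-adjoint and $k \ge 5$. A classical count is a sum of commuting projections, so (a) is the direct free analogue of Moran's theorem, and it gives a free Poisson limit with no restriction on the rate. Cases (b) and (c) extend it to compound free Poisson and semi-circular limits. We do not assume that the $\fa_i$ are free, independent, exchangeable or individually small.

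We draw two consequences. Corollary~\ref{cor:cochran} is a converse to the asymptotic Cochran theorem for data matrices with dependent, or even deterministic, entries. When the rows have a fixed length, freeness of a random two-way split of the sample implies the Mar\v{c}enko--Pastur law. It also implies the freeness of $\fp$ and $\fb$, which was a hypothesis in \cite{mukherjee}. Corollary~\ref{cor:exch} concerns a self-adjoint process with exchangeable increments that is continuous in every $L^q$. If its increments over one partition of $[0, 1]$ into five intervals are free, then it is a free L\'evy process.

In Section~\ref{sec:two}, we show that (b) fails for $k = 2$, already for rank one matrices, although the free cumulants of the limit still have the L\'evy--Khintchine form. We do not know whether the number five in (c) is optimal.

Several earlier results are close to ours. Limit theorems for arrays with free entries are standard; see \cite[Theorem~13.1]{nica} and \cite{bercovici}. The partition sums we work with were computed for free L\'evy processes by Anshelevich \cite[Lemma~1]{anshelevich}, and our theorem recovers them from a single thinning. In case (a), the law of the total sum could also be identified by the regression method of Bo\.zejko and Bryc \cite{bryc}. That method does not address other thinnings, and its regression hypothesis is not available in cases (b) and (c). Lehner \cite{lehner} and K\"ostler and Speicher \cite{kostler} obtain freeness with amalgamation for exchangeable sequences, from hypotheses that involve arbitrarily many of the variables. Yaskov \cite{yaskov} and Xie \cite{xie} prove converses to the Mar\v{c}enko--Pastur theorem for i.i.d.\ rows, using spectra of projected samples.

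The difficulty in the proof is that the moments of order $L$ give at most $k^L$ linear equations, while there is one unknown for each set partition of $L$ points. We use positivity of the state to dispose of most unknowns. Those that remain are partitions into connected subsets of a sparse graph, and the numbers $2$, $3$ and $5$ come from colouring its contractions. The notions needed for this are collected in Section~\ref{sec:prelim}.

\section{Basic concepts and notation}\label{sec:prelim}
\subsection{Variables, free cumulants and convergence}
Let $\mathcal{M}$ be a von Neumann algebra with a faithful normal tracial state $\state$, and write $\|\fa\|_q = \state(|\fa|^q)^{1/q}$. Our variables belong to the $*$-algebra $\cA = \bigcap_{q < \infty} L^q(\mathcal{M}, \state)$. This covers bounded operators. It also covers $m \times m$ random matrices whose entries have finite moments of all orders, with $\state = \E \frac{1}{m} \tr$. We shall use H\"older's inequality and the existence of square roots of positive elements.

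Write $[L] = \{1, \ldots, L\}$. Let $P(L)$ be the set of partitions of $[L]$, and $NC(L)$ the subset of non-crossing ones. The free cumulants $\kappa_r$ are determined by
\begin{equation}\label{eq:mc}
    \state(\fa_1 \cdots \fa_L) = \sum_{\pi \in NC(L)} \prod_{V \in \pi} \kappa_{|V|}(\fa_l : l \in V).
\end{equation}
Variables are free exactly when their mixed free cumulants vanish \cite[Lecture~11]{nica}. A variable is \emph{free Poisson with rate} $\lambda \ge 0$ if all its free cumulants equal $\lambda$. For $\lambda > 0$, its law is a Mar\v{c}enko--Pastur law.

Convergence of tuples always means convergence of all joint moments to finite limits. A sequence of tuples is \emph{asymptotically free} if it converges and the mixed free cumulants of the limit vanish.

\subsection{Partitions and colourings}
We write $\sigma \le \pi$ if $\sigma$ refines $\pi$. The finest and coarsest members of $P(L)$ are $\bzero_L$ and $\bone_L$. The \emph{kernel} $\ker \bi$ of a tuple $\bi$ is the partition of its positions according to equal values.

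We identify $[L]$ with the cycle $\Z_L$. An \emph{arc} is a non-empty set of cyclically consecutive points. The \emph{gaps} of a block $V \ne \Z_L$ are the maximal arcs in its complement, and a gap of a partition is a gap of one of its blocks. For even $L$, a \emph{diameter} is a set $\{l, l + L/2\}$.

Let $H$ be a finite graph. A partition $\pi$ of its vertices is \emph{$H$-connected} if each block induces a connected subgraph. A \emph{proper colouring} of $\pi$ is a colouring of the vertices that is constant on blocks and differs on any two blocks joined by an edge. A \emph{path decomposition} of $H$ is a sequence of sets covering the vertices, such that every edge lies within one of the sets and the sets containing a given vertex are consecutive. The following facts are elementary.

\begin{lemma}\label{lem:graph}
Let $\pi$ be an $H$-connected partition.
\begin{enumerate}
    \item[(a)] If $\bc$ is a proper colouring of $\pi$ and $\sigma \le \ker \bc$ is $H$-connected, then $\sigma \le \pi$.
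    \item[(b)] If each set in some path decomposition of $H$ meets at most $t$ blocks of $\pi$, then $\pi$ has a proper colouring with at most $t$ colours.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An edge inside a block of $\sigma$ has ends of the same colour, so it lies inside a block of $\pi$.

(b) The sets meeting a connected block are consecutive. Colour the blocks in order of first appearance, giving each a colour not yet used on the other blocks that meet its first set. Two blocks that meet a common set then have different colours.
\end{proof}

\section{Thinning an arbitrary array}\label{sec:thinning}
An \emph{array} consists, for each $n \ge 1$, of a finite family $(\fa_i)_{i \in I_n}$ of self-adjoint variables in a space $(\cA_n, \state_n)$ as above. We omit $n$ from $\fa_i$ and $\state$. Let $U_i$, $i \in I_n$, be i.i.d.\ uniform random variables on $[0, 1]$, independent of any randomness in the $\fa_i$. For a bounded measurable function $f$, put
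\[
    S_n(f) = \sum_{i \in I_n} f(U_i) \fa_i.
\]
Moments and norms of such sums are computed in the state $\E \state$.

\begin{definition}
Fix $k \ge 2$ and positive numbers $p_1, \ldots, p_k$ with sum $1$. Cut $[0, 1]$ into consecutive intervals $J_1, \ldots, J_k$ of these lengths, and let $S_{n, c} = S_n(1_{J_c})$. We call $(S_{n, 1}, \ldots, S_{n, k})$ a \emph{thinning of the array into $k$ components}.
\end{definition}

Thus each entry independently receives colour $c$ with probability $p_c$, and $S_{n, c}$ is the sum of the entries of colour $c$. For $\pi \in P(L)$, define the partition sum
\[
    T_n(\pi) = \sum_{\bi \in I_n^L :\, \ker \bi = \pi} \state(\fa_{i_1} \cdots \fa_{i_L}).
\]
Independence of the $U_i$ gives
\begin{equation}\label{eq:moments}
    \E \state(S_n(f_1) \cdots S_n(f_L)) = \sum_{\pi \in P(L)} T_n(\pi) \prod_{V \in \pi} \int_0^1 \prod_{l \in V} f_l(u) \, du.
\end{equation}
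In particular, for a colouring $\bc = (c_1, \ldots, c_L) \in [k]^L$,
\begin{equation}\label{eq:colour_moments}
    \E \state(S_{n, c_1} \cdots S_{n, c_L}) = \sum_{\pi \le \ker \bc} T_n(\pi) w(\pi, \bc), \qquad w(\pi, \bc) := \prod_{V \in \pi} p_{c(V)},
\end{equation}
where $c(V)$ is the colour of the block $V$.

\begin{definition}
Given real numbers $(\lambda_r)_{r \ge 1}$, let $F(\pi) = \prod_{V \in \pi} \lambda_{|V|}$ if $\pi$ is non-crossing, and $F(\pi) = 0$ otherwise. An array is of \emph{free L\'evy type}, with cumulants $(\lambda_r)$, if $T_n(\pi) \to F(\pi)$ for every partition $\pi$.
\end{definition}

Taking $\pi = \bone_r$ shows that $\lambda_r = \lim_n \sum_i \state(\fa_i^r)$. The basic example has $n$ free identically distributed entries in its $n$-th row, with $n \state(\fa_1^r) \to \lambda_r$; compare \cite[Lemma~1]{anshelevich}.

\begin{proposition}\label{prop:forward}
For an array of free L\'evy type, the variables $S_n(f)$ converge jointly to variables $\fs(f)$ with
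\[
    \kappa_r(\fs(f_1), \ldots, \fs(f_r)) = \lambda_r \int_0^1 f_1 \cdots f_r \, du.
\]
In particular, every thinning is asymptotically free, and the limit of $S_{n, c}$ has free cumulants $p_c \lambda_r$. The process $t \mapsto \fs(1_{[0, t]})$ has free stationary increments, that is, it has the moments of a free L\'evy process.
\end{proposition}
\begin{proof}
Let $n \to \infty$ in \eqref{eq:moments} and compare with \eqref{eq:mc}.
\end{proof}

\begin{remark}
Suppose that $\lambda_4 > 0$ and that $f, g$ are real. Since $\kappa_4(\fs(f), \fs(f), \fs(g), \fs(g)) = \lambda_4 \int f^2 g^2$, the variables $\fs(f)$ and $\fs(g)$ are free if and only if $fg = 0$ almost everywhere. This is the counterpart of the free Craig theorem \cite[Proposition~4.3]{mukherjee}. For $g = 1 - f$, it says that the weights must be Bernoulli.
\end{remark}

For the converse, we need to know that one thinning controls the size of all partition sums. The use of random phases to detect a partition in the next proof is a known device; compare Pisier \cite{pisier}.

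\begin{lemma}\label{lem:bounded}
If some thinning of the array converges, then $\sup_n |T_n(\pi)| < \infty$ for every $\pi$.
\end{lemma}
\begin{proof}
Let $\pi \in P(L)$, fix an even $q \ge L$, and put $\epsilon_i = 1_{J_1}(U_i)$. Then $M := \sup_n \|\sum_i \epsilon_i \fa_i\|_q$ is finite, and $p_1 \|\sum_i \fa_i\|_q \le M$ by Jensen's inequality. Take an independent copy $(\epsilon_i')$ of $(\epsilon_i)$ and independent uniform signs $r_i$. The sequences $(\epsilon_i - \epsilon_i')$ and $(r_i |\epsilon_i - \epsilon_i'|)$ have the same law, so Jensen's inequality also gives
\[
    2 p_1 (1 - p_1) \Big\| \sum_i r_i \fa_i \Big\|_q \le 2M.
\]
The function $(t_i) \mapsto \|\sum_i t_i r_i \fa_i\|_q$ is convex and takes a single value on the vertices of $[-1, 1]^{I_n}$. Hence the same bound holds for all independent symmetric weights in $[-1, 1]$. Separating real and imaginary parts, we see that $\|\sum_i z_i \fa_i\|_q$ is bounded in $n$ when the $z_i$ are i.i.d.\ uniform on the unit circle.

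Take independent sequences $z^{(1)}, \ldots, z^{(L)}$ of this kind. Let $l'$ be the cyclic successor of $l$ within its block of $\pi$, and put $\xi_i^{(l)} = z_i^{(l)} \overline{z_i^{(l')}}$. Each sequence $\xi^{(l)}$ is either identically $1$ or i.i.d.\ uniform on the circle. Moreover, $\E \prod_l \xi^{(l)}_{i_l}$ is $1$ if $\ker \bi \ge \pi$ and $0$ otherwise. By H\"older's inequality,
\[
    \sum_{\sigma \ge \pi} T_n(\sigma) = \E \state \Big( \prod_{l = 1}^L \sum_i \xi_i^{(l)} \fa_i \Big)
\]
is bounded in $n$. Induction on the number of blocks of $\pi$ finishes the proof.
\end{proof}

\section{Characterization results}\label{sec:char}
Our main result is the following converse of Proposition~\ref{prop:forward}.

\begin{theorem}\label{thm:main}
Consider an array as in Section~\ref{sec:thinning}, and suppose that one thinning of it into $k$ components is asymptotically free. Assume one of the following.
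\begin{enumerate}
    \item[(a)] The $\fa_i$ are projections and $k \ge 2$.
    \item[(b)] The $\fa_i$ are positive and $k \ge 3$.
    \item[(c)] The $\fa_i$ are self-adjoint and $k \ge 5$.
\end{enumerate}
Then the limits $\lambda_r = \lim_n \sum_i \state(\fa_i^r)$ exist, and the array is of free L\'evy type. In particular, all its thinnings are asymptotically free, and $\sum_i \fa_i$ converges to a variable with free cumulants $\lambda_r$. In case (a), this variable is free Poisson with rate $\lambda_1$.
\end{theorem}

The proof occupies the next four subsections.

\subsection{The induction}
By Lemma~\ref{lem:bounded}, every subsequence has a further subsequence along which each $T_n(\pi)$ has a limit $T(\pi)$. We work along such a subsequence. Put $\lambda_r = T(\bone_r)$, define $F$ from these numbers, and let
\[
    d(\pi) = T(\pi) - F(\pi).
\]
It suffices to show that $d = 0$. Indeed, $\lambda_r$ is then the $r$-th free cumulant of the limit of $\sum_c S_{n, c}$, so it does not depend on the subsequence.

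By construction $d(\bone_L) = 0$, and by traciality $d$ is invariant under rotations of $\Z_L$. Fix $L \ge 2$, and assume inductively that $d$ vanishes on partitions of fewer than $L$ points. We must show that
\[
    \cD := \{\pi \in P(L) : d(\pi) \ne 0\}
\]
is empty. The next lemma is the only place where the freeness hypothesis enters.

\begin{lemma}\label{lem:colour}
For every non-constant colouring $\bc \in [k]^L$,
\begin{equation}\label{eq:colour}
    \sum_{\pi \le \ker \bc} d(\pi) w(\pi, \bc) = 0.
\end{equation}
\end{lemma}
\begin{proof}
Replacing $T_n$ by $T$ in \eqref{eq:colour_moments} gives the moments of a free family, by hypothesis. Replacing it by $F$ gives those of a free family with free cumulants $p_c \lambda_r$. The two families have the same moments, and hence the same free cumulants, of orders less than $L$. By \eqref{eq:mc}, these cumulants determine the mixed moments of order $L$ of a free family.
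\end{proof}

We shall use \eqref{eq:colour} through the following principle.
\begin{quote}
$(\star)$ If all members of $\cD$ are $H$-connected, then no minimal member of $\cD$ has a non-constant proper colouring with at most $k$ colours.
\end{quote}
Indeed, if $\bc$ were such a colouring of a minimal member $\pi$, then Lemma~\ref{lem:graph}(a) would reduce \eqref{eq:colour} to $d(\pi) w(\pi, \bc) = 0$. When $H$ is connected, every proper colouring of a partition $\pi \ne \bone_L$ is non-constant.

Positivity of the state allows us to choose $H$ sparse.

\begin{lemma}\label{lem:gap}
Suppose that $\pi \in P(L)$ has a gap of length $g$. If $2g + 4 < L$, then $d(\pi) = 0$. If the $\fa_i$ are positive, the same holds when $2g + 2 < L$.
\end{lemma}
\begin{proof}
By a \emph{pattern} we mean a partition $\rho$ of an ordered set of $\ell$ points, together with a list $V_1, \ldots, V_s$ of distinct \emph{marked} blocks, where $s \ge 0$. For a tuple $\bj = (j_1, \ldots, j_s)$ of distinct indices, let
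\[
    \fx_\rho(\bj) = \sum \fa_{i_1} \cdots \fa_{i_\ell},
\]
where the sum runs over all $\bi$ with kernel $\rho$ that take the value $j_t$ on $V_t$ for each $t$. If $\eta$ is another pattern with $s$ marks, then
\begin{equation}\label{eq:glue}
    \sum_{\bj} \state(\fx_\rho(\bj) \fx_\eta(\bj)) = \sum_{\sigma \in \rho * \eta} T_n(\sigma).
\end{equation}
Here $\rho * \eta$ is the set of partitions obtained as follows: write $\eta$ after $\rho$, join corresponding marked blocks, and then join some unmarked blocks of $\rho$ (possibly none) to distinct unmarked blocks of $\eta$. The adjoint of $\fx_\rho(\bj)$ is $\fx_{\bar\rho}(\bj)$, where $\bar\rho$ is the mirror image of $\rho$. Hence $\sum_{\bj} \|\fx_\rho(\bj)\|_2^2$ is bounded in $n$, by \eqref{eq:glue} and Lemma~\ref{lem:bounded}.

Suppose that $2g + 4 < L$. After a rotation, the gap is $\Gamma = \{2, \ldots, g + 1\}$, so that $1$ and $g + 2$ lie in one block, which avoids $\Gamma$. Let $\rho$ and $\rho'$ be the restrictions of $\pi$ to $\{1, \ldots, g + 2\}$ and $\{g + 3, \ldots, L\}$, and mark the blocks of $\pi$ that meet both sets. Then $\pi \in \rho * \rho'$. Every other member of $\rho * \rho'$ also has the gap $\Gamma$, and has fewer blocks. By induction on the number of blocks, it is enough to prove that
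\begin{equation}\label{eq:goal}
    \sum_{\sigma \in \rho * \rho'} d(\sigma) = 0.
\end{equation}

If $\Gamma$ contains no marked block of $\rho$, let $\rho_0$ be the pattern obtained by deleting $\Gamma$ from $\rho$, and put $\theta = F(\pi|_\Gamma)$. If $\Gamma$ does contain a marked block, omit all terms involving $\rho_0$ in what follows. For every pattern $\eta$ with as many marks as $\rho$, we have
\begin{equation}\label{eq:null}
    \sum_{\sigma \in \rho * \eta} F(\sigma) - \theta \sum_{\sigma \in \rho_0 * \eta} F(\sigma) = 0.
\end{equation}
To see this, note that a block joining $\Gamma$ to a point of $\eta$ crosses the block of $1$ and $g + 2$, so the corresponding $\sigma$ contributes nothing. If $\Gamma$ contains a marked block, this accounts for every $\sigma \in \rho * \eta$. Otherwise, deleting $\Gamma$ maps the remaining $\sigma$ bijectively onto $\rho_0 * \eta$, and $F(\sigma)$ is $\theta$ times the value of $F$ at the image.

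Put $\fz(\bj) = \fx_\rho(\bj) - \theta \fx_{\rho_0}(\bj)$. For $\eta = \bar\rho$ and $\eta = \bar\rho_0$, the partitions in \eqref{eq:null} have at most $2g + 4 < L$ points, so $T = F$ on them. Therefore \eqref{eq:glue} gives
\[
    \sum_{\bj} \|\fz(\bj)\|_2^2 \to 0.
\]
By the Cauchy--Schwarz inequality, $\sum_{\bj} \state(\fz(\bj) \fx_{\rho'}(\bj)) \to 0$. In other words, \eqref{eq:null} holds for $\eta = \rho'$ with $T$ in place of $F$. Subtract the two versions. The members of $\rho_0 * \rho'$ have $L - g < L$ points, so what remains is \eqref{eq:goal}.

Now let the $\fa_i$ be positive and $2g + 2 < L$. We use only patterns whose first and last points are distinct and lie in $V_1$. In the definition of $\fx_\rho(\bj)$, we replace the first and last factors by $\fa_{j_1}^{1/2}$. By traciality, \eqref{eq:glue} stays true if the first and last points of $\eta$ are deleted from each member of $\rho * \eta$. With this convention, \eqref{eq:null} holds for the same reason as before. Let $\rho$ and $\rho'$ be the restrictions of $\pi$ to the ordered sets $(1, \ldots, g + 2)$ and $(g + 2, \ldots, L, 1)$. Mark the blocks meeting both, beginning with the block of $1$. The argument above now applies unchanged, and the partitions that occur in $\sum_{\bj} \|\fz(\bj)\|_2^2$ have at most $2g + 2 < L$ points.
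\end{proof}

Suppose that the entries are positive. Then every gap of a member of $\cD$ has length at least $L/2 - 1$. A block with at least two such gaps must consist of two opposite points. Hence
\begin{equation}\label{eq:shape}
    \text{every block of a member of $\cD$ is an arc or a diameter.}
\end{equation}

\subsection{Projections}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $\fa_i^2 = \fa_i$, and $\lambda_r = \lambda_1$ for all $r$. If two neighbouring points of $\Z_L$ lie in one block, deleting one of them changes neither $T$ nor $F$, so the partition is not in $\cD$. By \eqref{eq:shape}, all blocks of members of $\cD$ are singletons or diameters. Let $H$ be the graph whose edges are the diameters; it has no edges if $L$ is odd. Every $H$-connected partition other than $\bone_L$ has a non-constant proper colouring with two colours. By $(\star)$, $\cD$ is empty.
\end{proof}

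\subsection{Positive variables}
We first exclude diameters, by showing that the other entries look like scalars from the point of view of a given entry. This step plays the role of the Mecke formula in Nehring's proof \cite{nehring} of the classical theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that $L = 2h \ge 4$. Let $S_c^{(i)}$ be $S_{n, c}$ with its $i$-th term left out. For a word $\alpha \in [k]^{h - 1}$, put
\[
    \mu_\alpha = \sum_{\sigma \le \ker \alpha} F(\sigma) w(\sigma, \alpha), \qquad
    \fu_\alpha(i) = \fa_i^{1/2} \big( S_{\alpha_1}^{(i)} \cdots S_{\alpha_{h - 1}}^{(i)} - \mu_\alpha \big) \fa_i^{1/2}.
\]
Then $\fu_\alpha(i)^* = \fu_{\bar\alpha}(i)$, where $\bar\alpha$ is the reversed word. We regard a pair $(\alpha, \beta)$ of words as a colouring of $\Z_L \setminus \{0, h\}$. For a partition $\sigma$ of this set, let $\sigma^+$ be $\sigma$ with the block $\{0, h\}$ added. We claim that
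\begin{equation}\label{eq:Q}
    Q(\alpha, \beta) := \lim_n \sum_i \E \state(\fu_\alpha(i) \fu_\beta(i)) = \sum_{\sigma \le \ker(\alpha, \beta)} d(\sigma^+) w(\sigma, (\alpha, \beta)).
\end{equation}
Expand the product into four terms. The term containing both words converges to the right side of \eqref{eq:Q} with $T$ in place of $d$. The other three involve partitions of at most $h + 1 < L$ points, and together they converge to $-\lambda_2 \mu_\alpha \mu_\beta$. Finally, $\lambda_2 \mu_\alpha \mu_\beta$ is the right side of \eqref{eq:Q} with $F$ in place of $d$. This proves the claim.

Given $\alpha$, choose colours $c, c'$ such that $c$, $c'$ and $\alpha_1$ are distinct. Colour the points $0, \ldots, L - 1$ first by $(c, \alpha, c, \bar\alpha)$ and then by $(c', \alpha, c, \bar\alpha)$. In each colouring, both neighbours of $0$ have colour $\alpha_1$. By \eqref{eq:shape}, the block of $0$ in a non-zero term of \eqref{eq:colour} is therefore $\{0\}$ or $\{0, h\}$, and the latter occurs only for the first colouring. Divide the two equations by $p_c$ and $p_{c'}$, respectively, and subtract. The terms with the block $\{0\}$ cancel, leaving $Q(\alpha, \bar\alpha) = 0$. By the Cauchy--Schwarz inequality, $Q(\alpha, \beta) = 0$ for all $\alpha$ and $\beta$.

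Consider the ladder graph formed by the paths $1, \ldots, h - 1$ and $h + 1, \ldots, 2h - 1$ and the diameters between them. By \eqref{eq:shape}, every $\sigma$ with $\sigma^+ \in \cD$ has connected blocks in this graph. The consecutive triples in the list $1, h + 1, 2, h + 2, \ldots$ form a path decomposition (for $h = 2$, take both vertices). So if such a $\sigma$ exists, a minimal one has a proper colouring $(\alpha, \beta)$ with at most three colours. By Lemma~\ref{lem:graph}(a), the sum in \eqref{eq:Q} then has exactly one non-zero term, which contradicts $Q(\alpha, \beta) = 0$. Thus $\{0, h\}$ is not a block of any member of $\cD$. By rotation, neither is any other diameter.

For every $L \ge 2$, we now know that the members of $\cD$ have connected blocks in the cycle $\Z_L$. The sets $\{0, l, l + 1\}$, $0 \le l \le L - 2$, form a path decomposition of the cycle. By Lemma~\ref{lem:graph}(b) and $(\star)$, $\cD$ is empty.
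\end{proof}

\subsection{Self-adjoint variables}
Let $H$ now be the graph on $\Z_L$ in which two points are adjacent if their cyclic distance is $1$ or at least $L/2 - 1$. Every member of $\cD$ is $H$-connected. Indeed, a block with one gap is an arc. If a block has several gaps, each has length at least $L/2 - 2$ by Lemma~\ref{lem:gap}. The two points bordering any one of them are then at distance at least $L/2 - 1$ in both directions around the cycle.

For $L = 2h \ge 8$, call the sets $C_l = \{l, l + h\}$, $l \in \Z_h$, \emph{columns}. Two points are adjacent in $H$ exactly when they lie in the same column or in consecutive columns. Call a partition \emph{exceptional} if $\Z_h$ can be cut into three arcs such that the columns over each arc make up exactly two blocks, of the form $V$ and $V + h$. Such a partition has six pairwise adjacent blocks.

\begin{lemma}\label{lem:five}
Let $L = 2h \ge 8$. Every $H$-connected partition that is not exceptional has a proper colouring with at most five colours.
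\end{lemma}
\begin{proof}
The sets $C_0 \cup C_l \cup C_{l + 1}$, $0 \le l \le h - 2$, form a path decomposition of $H$. Each meets at most five blocks if $C_0$ lies inside a block, or if every two consecutive columns meet a common block. Using Lemma~\ref{lem:graph}(b) and rotations, we may therefore assume that every column meets two blocks, and that no block meets both $C_{h - 1}$ and $C_0$. The columns met by a block then form an interval of $\{0, \ldots, h - 1\}$.

Move from $C_0$ to $C_{h - 1}$. Each move replaces none, one or both of the two current blocks by new ones. We call the last two possibilities a \emph{single step} and a \emph{double step}. There is at least one step. Give the blocks of $C_0$ the colours $1, 2$, which we call \emph{low}, and call the colours $3, 4, 5$ \emph{high}. At each step, the new blocks must receive distinct colours that do not occur in the preceding column. We obtain a proper colouring if both blocks of $C_{h - 1}$ end up high. Counting the available colours shows the following.
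\begin{enumerate}
    \item[(i)] At any step, one prescribed new block can be made high.
    \item[(ii)] At a double step, both new blocks can be made high if the preceding column has a low block.
    \item[(iii)] At any step, a new block can be made low if the preceding column has a high block.
\end{enumerate}

Suppose that the last step is single. By (i), we can make the new block high at every single step. At the last double step, if there is one, we make high the block that survives the next step. Then both final blocks are high.

Suppose that the last step is double. By (ii), it suffices to have a low block just before it. This is automatic if there is no other step. If the second last step is single, then the block that survives it is either low, or high, in which case (iii) applies. If the second last step is double and there is an earlier step, use (i) at the third last step and (iii) at the second last. The only remaining case consists of exactly two steps, both double, and then the partition is exceptional.
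\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Merging colours preserves asymptotic freeness, so we may take $k = 5$. For $L \le 5$, every partition has at most five blocks, and $(\star)$ shows that $\cD$ is empty. Three cases remain.

\emph{Case 1: $L = 6$.} Every partition other than $\bzero_6$ has at most five blocks. So, by $(\star)$, it is enough to show that $d(\bzero_6) = 0$. Suppose not. Let $\sigma$ consist of one pair and four singletons. Apply \eqref{eq:colour} to a colouring with kernel $\sigma$ that gives the pair the colour $c$. This yields $d(\sigma) = -p_c \, d(\bzero_6)$. As $c$ is arbitrary, all $p_c$ equal $1/5$.

Put $e(\pi) = 5^{-|\pi|} d(\pi)$ and $e_0 = e(\bzero_6)$, where $|\pi|$ is the number of blocks. Now \eqref{eq:colour} says that $\sum_{\pi \le \sigma} e(\pi) = 0$ whenever $\bzero_6 < \sigma < \bone_6$. This is the recursion defining the M\"obius function of $P(6)$. Hence
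\[
    e(\sigma) = e_0 \prod_{V \in \sigma} (-1)^{|V| - 1} (|V| - 1)! \qquad (\sigma \ne \bone_6).
\]
For $\sigma_1 = \{\{1, 3, 4, 6\}, \{2, 5\}\}$ and $\sigma_2 = \{\{1, 3, 4, 6\}, \{2\}, \{5\}\}$, we get $d(\sigma_1) = 150 e_0$ and $d(\sigma_2) = -750 e_0$. Also $F(\sigma_1) = 0$ and $F(\sigma_2) = \lambda_4 \lambda_1^2$. Using the induction hypothesis in the second line, we find
\begin{align*}
    0 &\le \lim_n \sum_{i \ne j} \|\fa_i \fa_j \fa_i\|_2^2 = T(\sigma_1) = 150 e_0, \\
    0 &\le \lim_n \sum_i \Big\| \fa_i \Big( \sum_{j \ne i} \fa_j - \lambda_1 \Big) \fa_i \Big\|_2^2 = T(\sigma_1) + T(\sigma_2) - \lambda_4 \lambda_1^2 = -600 e_0.
\end{align*}
Thus $e_0 = 0$, a contradiction.

\emph{Case 2: $L = 2h + 1 \ge 7$.} The edges of $H$ have differences $\pm 1$ and $\pm h$. The relabelling $l \mapsto 2l$ turns these into $\pm 2$ and $\mp 1$. In the new labels, the sets $\{0, 1, l, l + 1, l + 2\}$, $0 \le l \le L - 3$, form a path decomposition. By Lemma~\ref{lem:graph}(b) and $(\star)$, $\cD$ is empty.

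\emph{Case 3: $L = 2h \ge 8$.} By Lemma~\ref{lem:five} and $(\star)$, every minimal member of $\cD$ is exceptional. Suppose that $\pi$ is one. Let $\Gamma$ be an arc of $\Z_L$ that reduces modulo $h$ bijectively onto the shortest of the three arcs associated with $\pi$. Let $V$ and $W$ be the blocks containing the two points that border $\Gamma$. One of them lies over each of the other two arcs. The set $V \cup W$ has the gap $\Gamma$, and
\[
    2 |\Gamma| + 4 \le 2h/3 + 4 < L.
\]
By Lemma~\ref{lem:gap}, $V \cup W$ is not a block of any member of $\cD$.

Let $\bc$ give one colour to $V \cup W$ and the other four colours to the other four blocks of $\pi$. Suppose that $\sigma \in \cD$ and $\sigma \le \ker \bc$. Choose a minimal member $\sigma'$ of $\cD$ with $\sigma' \le \sigma$. It has six blocks, so it splits $V \cup W$ in two and keeps the other four blocks of $\pi$. These include $V + h$ and $W + h$. Being exceptional, $\sigma'$ is invariant under the shift by $h$, and so $\sigma' = \pi$. Thus $\pi \le \sigma < \ker \bc$, which forces $\sigma = \pi$. Equation \eqref{eq:colour} for $\bc$ now gives $d(\pi) = 0$, a contradiction.

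This completes the induction, and the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Implications for Cochran's theorem}
Let $\bX_n$ be a real or complex $n \times m$ random matrix, where $m = m(n)$. Assume only that its entries have finite moments. They may be dependent in any way, or deterministic. Write $\mathbf{x}_i$ for the $i$-th row and $R_i = \|\mathbf{x}_i\|^2 / m$. Split the rows at random, independently of $\bX_n$, by means of the diagonal projections
\[
    \bB_{n, c} = \mathrm{diag}(1_{J_c}(U_1), \ldots, 1_{J_c}(U_n)), \qquad c \in [k].
\]
For standard Gaussian data with $m/n \to 1$, the two quadratic forms of a split are asymptotically free \cite[Proposition~3.7]{mukherjee}. The converse given in \cite[Proposition~4.8]{mukherjee} assumes independent entries and draws conclusions about $\bB_n$. The following one draws conclusions about $\bX_n$.

\begin{corollary}\label{cor:cochran}
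Suppose that the matrices $\frac{1}{m} \bX_n^* \bB_{n, c} \bX_n$, $c \in [k]$, are asymptotically free.
\begin{enumerate}
    \item[(a)] If $k \ge 3$, then $\lambda_r = \lim_n \frac{1}{m} \sum_{i = 1}^n \E R_i^r$ exists for each $r \ge 1$, and $\frac{1}{m} \bX_n^* \bX_n$ converges to a variable with free cumulants $\lambda_r$.
    \item[(b)] If $k \ge 2$ and all $R_i$ equal $1$ (for instance, if the entries are $\pm 1$), then $n/m$ has a finite limit $\lambda$, and $\frac{1}{m} \bX_n^* \bX_n$ converges to a free Poisson variable with rate $\lambda$. If $\lambda > 0$, then moreover $\frac{1}{m} \bX_n \bX_n^*$ is asymptotically free from the family $\{\bB_{n, 1}, \ldots, \bB_{n, k}\}$.
\end{enumerate}
In both cases, the quadratic forms of every other such split are asymptotically free.
\end{corollary}
\begin{proof}
The matrices $\fa_i = \frac{1}{m} \mathbf{x}_i^* \mathbf{x}_i$ are positive, they are projections when $R_i = 1$, and $\state(\fa_i^r) = \frac{1}{m} \E R_i^r$. So Theorem~\ref{thm:main} gives everything except the last claim of (b). For that, let $\mathbf{P} = \frac{1}{m} \bX_n \bX_n^*$ and $\bD_l = \mathrm{diag}(f_l(U_1), \ldots, f_l(U_n))$. By \eqref{eq:moments},
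\begin{align*}
    \E \tfrac{1}{n} \tr(\bD_1 \mathbf{P} \cdots \bD_L \mathbf{P}) &= \tfrac{m}{n} \, \E \state(S_n(f_1) \cdots S_n(f_L)) \\
    &\to \sum_{\pi \in NC(L)} \lambda^{|\pi| - 1} \prod_{V \in \pi} \int_0^1 \prod_{l \in V} f_l \, du.
\end{align*}
Let $\fp$ have free cumulants $\lambda^{r - 1}$ and be free from $L^\infty[0, 1]$. The Kreweras complement $K(\pi)$ has $L + 1 - |\pi|$ blocks, so $\prod_{W \in K(\pi)} \kappa_{|W|}(\fp) = \lambda^{|\pi| - 1}$. By the formula for alternating moments of free variables \cite[Theorem~14.4]{nica}, the limit above is $\state(f_1 \fp \cdots f_L \fp)$, as required.
\end{proof}

\begin{remark}
Let $\bW_n$ be a real symmetric $n \times n$ random matrix with zero diagonal and uniformly bounded entries, with any joint law. Write $n^{-1/2} \bW_n$ as a sum of matrices $\fa_{ij}$, $i < j$, each containing one symmetric pair of entries. Then $\sum_{i < j} \state(\fa_{ij}^r)$ vanishes for $r = 1$ and is $O(n^{1 - r/2})$ in general. So if a thinning into five components is asymptotically free, Theorem~\ref{thm:main}(c) shows that $n^{-1/2} \bW_n$ converges to a semi-circular variable, possibly of variance zero.
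\end{remark}

\subsection{Implications for exchangeable processes}
Let $(\fx_t)_{0 \le t \le 1}$ be self-adjoint elements of $\cA$, with $\fx_0 = 0$, such that $t \mapsto \fx_t$ is continuous in $\|\cdot\|_q$ for every $q < \infty$. We say that the increments are \emph{exchangeable} if, for each $n$, the joint moments of $\fx_{i/n} - \fx_{(i - 1)/n}$, $i \in [n]$, are invariant under permutations of $[n]$.

\begin{corollary}\label{cor:exch}
Suppose that such a process has exchangeable increments, and that its increments over one partition $0 = t_0 < \cdots < t_k = 1$ are free. Assume that $k \ge 5$, or that $k \ge 3$ and the process is increasing. Then its increments over every partition are free, and $\kappa_r(\fx_t - \fx_s) = (t - s) \kappa_r(\fx_1)$ for $s < t$.
\end{corollary}
\begin{proof}
Consider any thinning of the array $\fa_i = \fx_{i/n} - \fx_{(i - 1)/n}$, and let $N_c$ be the number of entries of colour $c$. Given the colours, the colour sums have the same joint moments as the increments over consecutive intervals of lengths $N_c/n$. These moments are bounded continuous functions of the lengths. By the law of large numbers, the thinning converges to the increments over the intervals $J_c$. Apply Theorem~\ref{thm:main} with $p_c = t_c - t_{c - 1}$, and then Proposition~\ref{prop:forward} to an arbitrary thinning.
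\end{proof}

\section{Thinning into two components}\label{sec:two}
For positive entries, two colours still give part of the conclusion of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:two}
Suppose that the $\fa_i$ are positive and that a thinning into two components converges to free variables $\fs_1, \fs_2$. Put $\fs = \fs_1 + \fs_2$. Then $\kappa_r(\fs_c) = p_c \kappa_r(\fs)$ for all $r$ and $c$, and there is a finite positive measure $\nu$ on $\R$ such that
\[
    \kappa_{r + 2}(\fs) = \int x^r \, d\nu(x), \qquad r \ge 0.
\]
In particular, if $\fs$ has the moments of a compactly supported law, then this law is freely infinitely divisible.
\end{theorem}
\begin{proof}
The variable $\fy = p_2 \fs_1 - p_1 \fs_2$ is the limit of $\sum_i (1_{J_1}(U_i) - p_1) \fa_i$, while the total sum $S_n(1)$ does not depend on the colours. So, for every real polynomial $P$, we have $\state(\fy P(\fs)) = 0$ and
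\begin{equation}\label{eq:positive}
    \state(\fy P(\fs) \fy P(\fs)) = p_1 p_2 \lim_n \sum_i \|\fa_i^{1/2} P(S_n(1)) \fa_i^{1/2}\|_2^2 \ge 0.
\end{equation}
For $r \ge 0$, define a linear functional $\ell_r$ on polynomials by
\[
    \ell_r(x^j) = \sum_{j_0 + \cdots + j_r = j - r} \state(\fs^{j_0}) \cdots \state(\fs^{j_r}),
\]
where $j_0, \ldots, j_r \ge 0$. Then $\ell_r(x^r) = 1$, and $\ell_r(x^j) = 0$ for $j < r$. Hence $(\ell_r(P))_{r \ge 0}$ ranges over all finitely supported real sequences.

Sorting the terms of \eqref{eq:mc} by the block containing $\fy$, and using freeness, we get
\[
    0 = \state(\fy P(\fs)) = \sum_{r \ge 0} \big( p_2 \kappa_{r + 1}(\fs_1) - p_1 \kappa_{r + 1}(\fs_2) \big) \ell_r(P).
\]
This proves that $\kappa_r(\fs_c) = p_c \kappa_r(\fs)$. It follows that a joint free cumulant of $\fy$ and $\fs$ of order $r$ vanishes if $\fy$ occurs exactly once, and equals $p_1 p_2 \kappa_r(\fs)$ if $\fy$ occurs exactly twice. The same sorting now gives
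\[
    \state(\fy P(\fs) \fy P(\fs)) = p_1 p_2 \sum_{r, s \ge 0} \kappa_{r + s + 2}(\fs) \ell_r(P) \ell_s(P).
\]
By \eqref{eq:positive}, the Hankel matrix $(\kappa_{r + s + 2}(\fs))_{r, s \ge 0}$ is positive semi-definite, and Hamburger's theorem provides $\nu$. For compactly supported laws, this positivity is equivalent to free infinite divisibility \cite[Theorem~13.16]{nica}.
\end{proof}

However, the cumulants in Theorem~\ref{thm:two} need not be the limits of $\sum_i \state(\fa_i^r)$. To show this, we use the free Lukacs property, due to Szpojankowski \cite[Theorem~4.2]{szpojankowski}. Let $\fs_1, \fs_2$ be free self-adjoint elements of a $C^*$-algebra with a faithful tracial state. If they are free Poisson with rates adding up to more than $1$, then $\fs = \fs_1 + \fs_2$ is invertible and is free from $\fs^{-1/2} \fs_1 \fs^{-1/2}$.

\begin{proposition}\label{prop:counter}
Let $k = 2$ and $p_1 = p_2 = \frac{1}{2}$.
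\begin{enumerate}
    \item[(a)] There is an array of positive rank one random matrices that is not of free L\'evy type, although its thinning converges to two freely independent free Poisson variables.
    \item[(b)] Every pair of free, identically distributed, bounded self-adjoint variables is the limit of the thinning of some self-adjoint array.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $\fs_1, \fs_2$ as above, both with rate $\frac{3}{4}$, and put $\fu = \fs^{-1/2} \fs_1 \fs^{-1/2}$. Then $0 \le \fu \le 1$, and $1 - \fu$ has the same law as $\fu$. The kernel projection of $\fs_1$ has trace $\frac{1}{4}$, and hence so does that of $\fu$. The law of $\fu$ is therefore
\[
    \tfrac{1}{4} \delta_0 + \tfrac{1}{4} \delta_1 + \tfrac{1}{2} \gamma,
\]
where $\gamma$ is a probability measure on $(0, 1)$ that is symmetric about $\frac{1}{2}$. Choose $t_1, \ldots, t_n \in (0, 1)$ whose empirical distribution tends to $\gamma$.

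Let $\bW = \frac{1}{n} \mathbf{G}^* \mathbf{G}$, where $\mathbf{G}$ is a $\lfloor 3n/2 \rfloor \times n$ standard complex Gaussian matrix, and let $\mathbf{w}_i$ be the columns of $\bW^{1/2}$. Consider the array with the $2n$ entries
\[
    t_i \mathbf{w}_i \mathbf{w}_i^*, \qquad (1 - t_i) \mathbf{w}_i \mathbf{w}_i^* \qquad (i \in [n]).
\]
Its thinning is $(\bW^{1/2} \bD \bW^{1/2}, \bW^{1/2} (\mathbf{I} - \bD) \bW^{1/2})$. Here $\bD$ is diagonal and independent of $\bW$, and its entries are independent, the $i$-th being drawn uniformly from the list $0, 1, t_i, 1 - t_i$. The empirical distribution of these entries converges in probability to the law of $\fu$. By the asymptotic freeness of Gaussian and diagonal matrices \cite{voiculescu}, applied conditionally on $\bD$, the pair $(\bW, \bD)$ converges to the free pair $(\fs, \fu)$. By traciality, the thinning converges to $(\fs_1, \fs_2)$.

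On the other hand, $\|\mathbf{w}_i\|^2 = \bW(i, i)$ tends to $\frac{3}{2}$ in every $L^q$. So the sums of the $r$-th moments of the entries converge to
\[
    \lambda_r = 2 \int (3t/2)^r \, d\gamma(t).
\]
If the array were of free L\'evy type, all $\lambda_r$ would equal $\kappa_r(\fs) = \frac{3}{2}$. Then $\lambda_2 - 2\lambda_3 + \lambda_4 = 0$ would force $\gamma = \delta_{2/3}$, which is not symmetric about $\frac{1}{2}$.

(b) Let $(\fx, \fy)$ be the pair. Let the $n$-th row consist of $\fx - \fy$ together with $n$ copies of $2\fy/n$. The copies contribute $\fy$ to each component in the limit. Thus, conditionally on the colour of the first entry, the thinning converges to $(\fx, \fy)$ or to $(\fy, \fx)$. These pairs have the same joint moments.
\end{proof}

\begin{remark}
Part (a) shows that three colours are needed in Theorem~\ref{thm:main}(b). In part (b), take $\fx$ and $\fy$ with law $\frac{1}{2}(\delta_{-1} + \delta_1)$. Then $\kappa_4(\fx + \fy) = -2$, so positivity is needed in Theorem~\ref{thm:two}. The least number of colours for which Theorem~\ref{thm:main}(c) holds is therefore $3$, $4$ or $5$. We leave its value open, as well as the extension of these results to variables without moments.
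\end{remark}

\begin{thebibliography}{99}

\bibitem{anshelevich} M. Anshelevich. Free stochastic measures via noncrossing partitions. \emph{Adv. Math.}, 155:154--179, 2000.

\bibitem{assuncao} R. M. Assun\c{c}\~ao and P. A. Ferrari. Independence of thinned processes characterizes the Poisson process: an elementary proof and a statistical application. \emph{TEST}, 16:333--345, 2007.

\bibitem{bercovici} H. Bercovici and V. Pata. A free analogue of Hin\v{c}in's characterization of infinite divisibility. \emph{Proc. Amer. Math. Soc.}, 128:1011--1015, 2000.

\bibitem{bryc} M. Bo\.zejko and W. Bryc. On a class of free L\'evy laws related to a regression problem. \emph{J. Funct. Anal.}, 236:59--77, 2006.

\bibitem{fichtner} K.-H. Fichtner. Charakterisierung Poissonscher zuf\"alliger Punktfolgen und infinitesemale Verd\"unnungsschemata. \emph{Math. Nachr.}, 68:93--104, 1975.

\bibitem{kostler} C. K\"ostler and R. Speicher. A noncommutative de Finetti theorem: invariance under quantum permutations is equivalent to freeness with amalgamation. \emph{Comm. Math. Phys.}, 291:473--490, 2009.

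\bibitem{lehner} F. Lehner. Cumulants in noncommutative probability theory IV. De Finetti's theorem and $L^p$-inequalities. arXiv:math/0409025.

\bibitem{moran} P. A. P. Moran. A characteristic property of the Poisson distribution. \emph{Proc. Cambridge Philos. Soc.}, 48:206--207, 1952.

\bibitem{mukherjee} S. S. Mukherjee. Some characterization results on classical and free Poisson thinning. arXiv:2101.04105.

\bibitem{nehring} B. Nehring. A characterization of the Poisson process revisited. \emph{Electron. Commun. Probab.}, 19, no.~68, 2014.

\bibitem{nica} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{pisier} G. Pisier. An inequality for $p$-orthogonal sums in non-commutative $L_p$. \emph{Illinois J. Math.}, 44:901--923, 2000.

\bibitem{szpojankowski} K. Szpojankowski. On the Lukacs property for free random variables. arXiv:1403.5300.

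\bibitem{voiculescu} D. Voiculescu. Limit laws for random matrices and free products. \emph{Invent. Math.}, 104:201--220, 1991.

\bibitem{xie} X. Xie. Radial Marchenko--Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.

\bibitem{yaskov} P. Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.}, 21, no.~73, 2016.

\end{thebibliography}
\end{document}
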